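# The minimax exponent for the scalar coefficients in functional partially linear quantile regression with Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well the scalar coefficients of a functional partially linear quantile regression can be estimated when the error law depends on the covariates in an unknown way. The curve is Gaussian with eigenvalues of order $j^{-a}$, and the slope has Fourier coefficients $O(j^{-b})$, where $a>1$ and $b>a/2+1$. The scalar covariates are sub-Gaussian and not collinear with the curve. Near the quantile, the conditional density is bounded above and below and is Hölder of order $\nu\in[0,1]$. With $s=(a+2b-1)/2$, the minimax rate is $n^{-1/2}+n^{-2s(1+\nu)/(4s+1)}$, up to a logarithmic factor. Root-$n$ asymptotically normal estimation is possible if $4s\nu>1$, and uniform root-$n$ estimation is impossible if $4s\nu<1$. Our estimator uses an exhaustive search and imaginary noise. When $2s\nu<1$, the usual estimator misses the optimal exponent, and a lower bound for $U$-statistics of polynomially growing order gives evidence of a statistical–computational gap.

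**Keywords** Functional linear regression · Quantile regression · Minimax rate · Asymptotic normality · Statistical–computational gap

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) restricts one conditional quantile of the response and leaves the rest of its distribution free. With a fixed number of regressors this freedom costs little. If the conditional density is bounded away from zero and infinity near the quantile, the coefficients can be estimated at the rate $n^{-1/2}$, however the errors depend on the covariates.

A large nuisance parameter changes the problem. He and Shi (1996) and Lee (2003) studied partially linear models. He and Shao (2000) and Belloni et al. (2019) allowed many regressors, and Galvao et al. (2020) and Chiang and Wu (2026) treated fixed effects. The usual argument linearizes the estimating equation. If the density is Hölder of order $\nu$ and the nuisance is estimated with error $\delta$, the remainder has order $\delta^{1+\nu}$. For general functionals of smoothness $1+\nu$ of a Gaussian mean, this order cannot be improved (Nemirovski 2000; Koltchinskii and Zhilova 2021).

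Cardot et al. (2005) introduced quantile regression on a curve, and Kato (2012) obtained minimax rates for its slope. Lu et al. (2014) added scalar covariates, as Shin (2009) had done for the mean. They wanted to learn, for instance, which factors affect a low quantile of adult height after adjustment for the growth curve. They state root-$n$ normality of the scalar coefficients with no smoothness condition on the error density. Later work includes Yao et al. (2017), Ma et al. (2019), Li et al. (2022) and Sang et al. (2022). These papers give sufficient conditions for particular procedures. They leave open when root-$n$ estimation is possible for a rough density, and what the best rate is otherwise.

We answer both questions, up to a logarithmic factor and one boundary case. We assume Gaussian curves, sub-Gaussian scalar covariates, the decay exponents of Lu et al. (2014), and a density bounded above and below near the quantile. Let $\delta_n$ be the rate at which the functional component can be *estimated*, and let $r_n\ll\delta_n$ be the rate at which it can be *detected*. The minimax rate for the scalar coefficients turns out to be $n^{-1/2}+r_n^{1+\nu}$, rather than $n^{-1/2}+\delta_n^{1+\nu}$. This halves the Hölder order needed for root-$n$ estimation. We also show that a large class of statistics cannot improve on the exponent of $\delta_n^{1+\nu}$.

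There are two difficulties. First, the bias is a nonsmooth function of the nuisance parameter. Detection rates are familiar for smooth functionals, where they are reached by $U$-statistics (Bickel and Ritov 1988; Robins et al. 2017), but here such statistics fail. Second, the function that describes the bias is unknown and is defined only implicitly. We fit a complete working model, and then run gradient descent on its estimating equation with an imaginary copy of the sampling noise added.

Imaginary noise is a known device for unbiased estimation of entire functions; see Stefanski (1989), Lepski et al. (1999) and, for quantile regression with measurement error, Wang et al. (2012). Applied to one coordinate at a time, it improves the resolution only by a logarithmic factor. Our main technical result is that averaging over a Gaussian design turns this into a polynomial gain, and that the gain survives the inversion of a nonlinear equation. The minimax lower bound uses the mixture method of Ingster (see Ingster and Suslina 2003). The restricted lower bound uses the framework of Brennan et al. (2021) and Kunisky (2024), with an oscillating perturbation suggested by Bruna et al. (2021).

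Section 2 describes the model and Sect. 3 the estimator. Section 4 states the results, and Sect. 5 gives an example. All proofs are in the Appendix.

## 2 Functional partially linear quantile regression model

Let $Y$ be a real response, $Z\in\mathbb R^p$ a vector of fixed dimension, and $X$ a centred random element of $L^2[0,1]$. For a fixed $\tau\in(0,1)$, suppose that

$$
Y=\int_0^1\beta(t)X(t)\,dt+Z^T\theta+\varepsilon,\qquad P(\varepsilon\le 0\mid X,Z)=\tau. \tag{1}
$$

We observe $n$ independent copies of $(X,Z,Y)$ and wish to estimate $\theta$.

Let $K$ be the unknown covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_j$. Write $\beta=\sum_j\gamma_j\phi_j$. We shall assume $\lambda_j\asymp j^{-a}$ and $\gamma_j=O(j^{-b})$. Put

$$
s=\frac{a+2b-1}{2},\qquad \delta_n=n^{-s/(2s+1)},\qquad r_n=n^{-2s/(4s+1)}. \tag{2}
$$

These are the classical estimation and detection rates for a signal of smoothness $s$.

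**Remark 1** The vector $Z$ may contain an intercept and categorical variables, and it may depend nonlinearly on $X$. The conditional law of $\varepsilon$ need not be continuous in $(X,Z)$, and it need not have any moments.

## 3 Estimation methods

The estimator uses $s$ and the constant $L$ of Sect. 4, but not the Hölder order $\nu$. Let $\ell=\log n$ and

$$
m=\lceil n^{1/(2s+1)}\rceil,\qquad d=\lceil n^{2/(4s+1)}\rceil,\qquad D=\lceil (n\ell^2)^{1/(2s)}\rceil,
$$

$$
h=\ell^2r_n,\qquad R=\ell^2\sqrt{D/n},\qquad T=\lceil 4L^2\ell\rceil .
$$

Here $m$ is the truncation level of Lu et al. (2014). Split the sample into three parts, of sizes $\lfloor n/\ell\rfloor$, $\lfloor n/\ell\rfloor$ and $n_3\sim n$.

*Step 1: pilot.* Compute the eigenfunctions $\hat\phi_j$ of the empirical second moment operator $\hat K$ of the first part. Let $U=(\langle X,\hat\phi_j\rangle)_{j\le D}$ and $V=(U^T,Z^T)^T$. On the second part, let $\hat S$ be the average of $VV^T$, and let $\tilde w$ minimize $\sum_i\rho_\tau(Y_i-w^TV_i)$, where $\rho_\tau$ is the check loss. For $k=2,3$, let $\hat M_k(w)$ be the average of $V\{I(Y\le w^TV)-\tau\}$ over part $k$.

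*Step 2: working model.* A working model of order $\nu'\in[0,1]$ is a pair $(\mu,\psi)$ with the following properties.

- Under the law $\mu$ of $V$, the vector $U$ is centred Gaussian and nonsingular, and $Z$ satisfies Condition C3 below with $U$ in place of $X$.
- We have $\psi(y,V)=\psi(0,V)+\int_0^y\psi'(t,V)\,dt$ with $\psi(0,V)\in L^2(\mu)$.
- For all real $y,y'$, we have $1/L\le\psi'(y,V)\le L$ and $|\psi'(y,V)-\psi'(y',V)|\le L|y-y'|^{\nu'}$.

Write $S_\mu=E_\mu VV^T$ and $M(w)=E_\mu\{V\psi(w^TV,V)\}$. The working model *fits* if

$$
\|\hat S^{-1/2}S_\mu\hat S^{-1/2}-I\|_{HS}<\ell D/\sqrt n, \tag{3}
$$

$$
\sup_{\|\hat S^{1/2}(w-\tilde w)\|\le 2R}\big\|\hat S^{-1/2}\{M(w)-M(\tilde w)-\hat M_2(w)+\hat M_2(\tilde w)\}\big\|<\frac1{\ell\sqrt n}. \tag{4}
$$

Choose a fitting model of the largest possible order $\nu'\in[0,1]\cap\ell^{-1}\mathbb Z$. If there is none, set $\hat\theta=0$. The choice can be made measurable by searching a countable family for which the pairs $(S_\mu,M)$ are dense under locally uniform convergence.

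Now apply Gram–Schmidt orthonormalization under $\mu$ to $U_1,\dots,U_D,Z$, in this order. This gives $W=(G^T,\eta^T)^T$ with $E_\mu WW^T=I$ and $G\sim N(0,I_D)$ under $\mu$. From here on, coefficients and scores are expressed in these coordinates. Let $c_j^Tw$ be the coefficient of $Z_j$ in $w^TW$. Let $\Pi$ be the orthogonal projection onto the vectors $w$ for which $w^TW$ involves only $U_1,\dots,U_d,Z$, and let $\Pi^\perp=I-\Pi$.

*Step 3: a nearly Gaussian observation.* Draw $\xi_0\sim N\{0,I/(n\ell)\}$ and put

$$
\hat u=M(\tilde w)-\hat M_3(\tilde w)+\xi_0,\qquad \sigma^2=\frac{\tau(1-\tau)}{n_3}+\frac1{n\ell}.
$$

*Step 4: imaginary noise.* Fix an even probability density $\kappa$ whose Fourier transform $\hat\kappa$ is smooth and supported in $[-1,1]$. Define $M_h$ in the same way as $M$, with $\psi$ convolved in $y$ with $h^{-1}\kappa(\cdot/h)$. Then $M_h$ extends to an entire function on $\mathbb C^{D+p}$.

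Draw a vector $\zeta$ whose first $d$ coordinates are independent $N(0,\sigma^2)$ and whose other coordinates are zero. For a projection $\Pi'$ and a target $\hat t$, consider the iteration

$$
w_0=\Pi\tilde w,\qquad w_{k+1}=w_k-L^{-1}\Pi'\{M_h(w_k)-\hat t\}. \tag{5}
$$

Let $\hat w$ be the iterate $w_{2T}$ obtained with $\Pi'=\Pi$ and $\hat t=\hat u+i\zeta$.

*Step 5: higher components.* For each $j\le p$, run (5) again with

$$
\Pi'=I,\qquad \hat t=\Pi(\hat u+i\zeta)+\Pi^\perp M_h(\hat w)+hc_j,
$$

and put $\hat g_j=\Pi^\perp w_{2T}/h$. The estimator is

$$
\hat\theta_j=\operatorname{Re}\big[c_j^T\hat w+\hat g_j^T\{\hat u-M_h(\hat w)\}\big]. \tag{6}
$$

Transposes never include complex conjugation.

**Remark 2** The idea is as follows. Under a Gaussian design, adding a random vector $y$ to the coefficients acts like smoothing $\psi$ with variance $y^Ty$. For real sampling noise in $d$ coordinates, $y^Ty$ has order $d/n$. Once the imaginary copy is added, it has order $\sqrt d/n\asymp r_n^2$. The cancellation needs an exact Gaussian average, which is why the empirical equation is replaced by a working model.

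## 4 Large sample properties

Fix $\nu\in[0,1]$ and $L\ge5/\min(\tau,1-\tau)$. We use the following conditions.

- **C1:** $X$ is centred Gaussian, and $L^{-1}j^{-a}\le\lambda_j\le Lj^{-a}$ with $a>1$.
- **C2:** $|\gamma_j|\le Lj^{-b}$ with $b>a/2+1$.
- **C3:** $E\exp(\|Z\|^2/L^2)\le2$, and $E(t^TZ-\langle x,X\rangle)^2\ge\|t\|^2/L$ for all $t$ and $x$.
- **C4:** On $[-1/L,1/L]$, the error has a conditional density $f(\cdot\mid X,Z)$ with $1/L\le f\le L$ and $|f(y\mid X,Z)-f(y'\mid X,Z)|\le L|y-y'|^\nu$.

The ranges of $a$ and $b$ are those of Hall and Horowitz (2007) and Lu et al. (2014), and they imply $s>3/2$. No spacing of the eigenvalues is needed. Condition C3 identifies $\theta$, and it asks for no smoothness of the regression of $Z$ on $X$. When $\nu=0$, Condition C4 only bounds the density above and below.

Let $\mathcal P_\nu$ be the set of laws satisfying (1) and C1–C4. Let $\tilde Z$ be the residual of $Z$ after projection, with weight $f(0\mid X,Z)$, on the closed linear span of the variables $\langle x,X\rangle$. Define

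$$
\Gamma=E\{f(0\mid X,Z)\tilde Z\tilde Z^T\},\qquad \Omega=\tau(1-\tau)\Gamma^{-1}E(\tilde Z\tilde Z^T)\Gamma^{-1}.
$$

**Theorem 1** *Uniformly over $\mathcal P_\nu$, the estimator (6) satisfies*

$$
\|\hat\theta-\theta\|=O_p\big\{n^{-1/2}+(r_n\log^2n)^{1+\nu}\big\}.
$$

*If $4s\nu>1$, then $\sqrt n(\hat\theta-\theta)\to N(0,\Omega)$ in distribution under each law in $\mathcal P_\nu$.*

When $f(0\mid X,Z)$ is constant, $\Omega$ is the covariance stated by Lu et al. (2014). The next theorem shows that the exponent cannot be improved, even if the design is known.

**Theorem 2** *Fix a law of $(X,Z)$ satisfying C1 and C3, with $Z$ independent of $X$ and $|Z_1|\le1$. There is $c>0$ such that, for large $n$, every estimator $\bar\theta_1$ satisfies*

$$
\sup_P P\big(|\bar\theta_1-\theta_1|\ge c\,r_n^{1+\nu}\big)\ge\frac13,
$$

*where $P$ ranges over the members of $\mathcal P_\nu$ with this design. The same holds with $n^{-1/2}$ in place of $r_n^{1+\nu}$.*

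Standard methods stop at the slower rate $\delta_n^{1+\nu}$.

**Proposition 1** *(a) Let $p=1$ and $2s\nu<1$. Let $\check\theta$ be the estimator of Lu et al. (2014), that is, quantile regression on $Z$ and the first $m$ empirical principal component scores. There is a fixed law in $\mathcal P_\nu$, with $f(0\mid X,Z)=1$, under which $|\check\theta-\theta|\ge c\delta_n^{1+\nu}$ with probability tending to one.*

*(b) For each $\nu\in[0,1]$, there is an estimator with error $O_p(n^{-1/2}+\delta_n^{1+\nu})$, uniformly over $\mathcal P_\nu$, that needs only principal components, one linear program and one matrix inversion.*

Say that a statistic has *order $k$* if it is a sum of functions, each depending on at most $k$ observations. Every $U$-statistic of order $k$ with a nonrandom kernel is of this form.

**Theorem 3** *Fix a design as in Theorem 2. For large $n$ there are two mixtures $Q_0,Q_1$ of $n$-sample laws from $\mathcal P_\nu$ with this design and the following properties. Throughout $Q_0$ we have $\theta_1=0$, and throughout $Q_1$ we have $\theta_1=\vartheta_n\asymp(\delta_n/\log n)^{1+\nu}$. Every bounded statistic $\Phi$ of order at most $m/(40\log n)$ satisfies*

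$$
|E_{Q_1}\Phi-E_{Q_0}\Phi|\le n^{-1}(\operatorname{Var}_{Q_0}\Phi)^{1/2}+e^{-\sqrt n}\sup|\Phi| .
$$

In particular, an estimator of this order that is bounded by a power of $n$ has root mean squared error at least $c\vartheta_n$ under $Q_0$ or $Q_1$. If $2s\nu<1$, the estimator (6) nevertheless distinguishes the two mixtures with error probability tending to zero. Bounds of this type are a standard form of evidence for computational hardness. They do not prove that every polynomial-time algorithm fails.

## 5 An example and concluding remarks

Let $X$ be Brownian motion, as in the simulations of Lu et al. (2014), and take $b=5/2$. Then $a=2$ and $s=3$. Table 1 lists the rates.

**Table 1** Rates for $\theta$ when $s=3$, ignoring logarithmic factors

| Hölder order | Minimax rate | Rate in Proposition 1(b) |
|---|---|---|
| $0\le\nu<1/12$ | $n^{-6(1+\nu)/13}$ | $n^{-3(1+\nu)/7}$ |
| $1/12\le\nu<1/6$ | $n^{-1/2}$ | $n^{-3(1+\nu)/7}$ |
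| $1/6\le\nu\le1$ | $n^{-1/2}$ | $n^{-1/2}$ |

We report no simulations, because the search in Step 2 is not practical. Theorem 3 suggests that some such cost is unavoidable. The exact logarithmic factor, root-$n$ estimation at $4s\nu=1$, and non-Gaussian curves remain open.

## Appendix

The constants $c,C$ depend only on $\tau,p,a,b,L$ and $\kappa$. Stochastic orders are uniform over $\mathcal P_\nu$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $q_0=\langle\beta,X\rangle+Z^T\theta$.

We use three elementary facts throughout.

- By C1 and C3, every linear form in $(X,Z)$ has sub-Gaussian norm at most $C$ times its $L^2$ norm. The same holds in a working model.
- By C4, $P(|\varepsilon|\le y\mid X,Z)\le2Ly$ for all $y>0$.
- Since $s>3/2$, we have $D^3\le n^{1-c}$ and $DR\le n^{-c}$ for large $n$.

**Lemma 1** *Let $\hat K$ be based on at least $\lfloor n/\ell\rfloor$ observations, and put $\beta^{(k)}=\sum_{j\le k}\langle\beta,\hat\phi_j\rangle\hat\phi_j$. With probability tending to one,*

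$$
\|K^{1/2}(\beta-\beta^{(k)})\|\le Ck^{-s},\qquad k\in\{m,d,D\}.
$$

*Proof* Put $A=K+\lambda_kI$ and $e_k=\ell k/\sqrt n\to0$. Since $\operatorname{tr}(KA^{-1})\le Ck$,

$$
E\|A^{-1/2}(\hat K-K)A^{-1/2}\|_{HS}^2\le Ck^2\ell/n .
$$

Hence this norm is at most $e_k$ with probability tending to one. On that event $A/2\preceq\hat K+\lambda_kI\preceq2A$. If $\hat Q$ projects on the orthogonal complement of $\hat\phi_1,\dots,\hat\phi_k$, it follows that

$$
\hat\lambda_{k+1}\le3\lambda_k,\qquad \|A^{1/2}\hat Q\|^2\le8\lambda_k. \tag{7}
$$

If $\lambda_j\ge6\lambda_k$, the identity $(\lambda_j-\hat K)\hat Q\phi_j=\hat Q(K-\hat K)\phi_j$ gives $\|\hat Q\phi_j\|\le Ce_k(\lambda_k/\lambda_j)^{1/2}$. The other indices satisfy $j\ge ck$. Since $\sum_j|\gamma_j|\lambda_j^{-1/2}\le C$,

$$
\|K^{1/2}\hat Q\beta\|\le(8\lambda_k)^{1/2}\|\hat Q\beta\|\le C\lambda_k^{1/2}\big(e_k\lambda_k^{1/2}+k^{1/2-b}\big).
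$$

Finally, $e_k\lambda_k\le C\ell k^{1-a}n^{-1/2}\le CD^{-s}\le Ck^{-s}$. □

From now on we condition on a first part for which Lemma 1 holds. Let $w^*$ be the coefficient vector of $(\beta^{(D)},\theta)$, and let $M_P(w)=E[V\{I(Y\le w^TV)-\tau\}]$. Then

$$
\|w^{*T}V-q_0\|_2\le C/(\ell\sqrt n). \tag{8}
$$

**Lemma 2** *Use coordinates in which $EVV^T=I$. Take $n'$ new observations, $\lfloor n/\ell\rfloor\le n'\le n$, and let $\hat M$ be the empirical version of $M_P$.*

*(a) For $k\in\{m,D\}$, quantile regression on $U_1,\dots,U_k,Z$ estimates $w^*$ with error $O_p(\sqrt{k/n'}+k^{-s})$.*

*(b) We have*

$$
\sup_{\|w-w^*\|\le3R}\|(\hat M-M_P)(w)-(\hat M-M_P)(w^*)\|=o_p\{1/(\ell\sqrt n)\}.
$$

*Proof* (a) Let $\Delta$ be a linear form with $\|\Delta\|_2\le1$. By C4 and sub-Gaussianity,

$$
E\{\rho_\tau(\varepsilon-\Delta)-\rho_\tau(\varepsilon)\}=E\int_0^\Delta\{P(\varepsilon\le y\mid X,Z)-\tau\}\,dy\asymp\|\Delta\|_2^2 .
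$$

Consider the ball of radius $t$ around the coefficient vector of $(\beta^{(k)},\theta)$ in the fitted subspace. By symmetrization and contraction, the supremum over this ball of the centred empirical loss increment has mean at most $Ct\sqrt{k/n'}$. Take $t=B(\sqrt{k/n'}+k^{-s})$ with $B$ large. By Lemma 1, the increment is positive on the boundary with probability at least $1-C/B$. Convexity gives (a).

(b) Consider the functions $e^TV\{I(Y\le w^TV)-I(Y\le w^{*T}V)\}$ with $\|e\|=1$. They have envelope $\|V\|$, second moments at most $CR$, and uniform covering numbers at most $(C/\epsilon)^{CD}$. For such a class, Corollary 5.1 of Chernozhukov et al. (2014) bounds the expected supremum by

$$
C\Big\{\sqrt{DR\ell/n'}+D\ell\,\big\|\max_i\|V_i\|\big\|_2/n'\Big\}\le\ell^C\big\{\sqrt{DR/n}+D^{3/2}/n\big\}.
$$

This is $O(n^{-1/2-c})$. □

**Lemma 3** *With probability tending to one, the first two parts have the following properties. A working model with $\nu'\ge\nu-1/\ell$ is selected. In its coordinates,*

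$$
\|\tilde w-w^*\|\le R,\qquad \|\Pi^\perp w^*\|\le Cr_n,\qquad \|c_j\|\le C.
$$

*The conditional law of $\hat u$ is within $o(1)$ in total variation of $N(u,\sigma^2I)$, where $u=M(w^*)$.*

*Proof* Extend $f(\cdot\mid X,Z)$ from $[-1/L,1/L]$ to the line by its boundary values, and call the extension $\bar f$. Let $\mu$ be the true law of $V$, and put

$$
\psi(y,V)=E\Big\{\int_0^{y-q_0}\bar f(t\mid X,Z)\,dt\,\Big|\,V\Big\}.
$$

This is a working model of every order at most $\nu$. It satisfies (3) with probability tending to one, because the standardized error of $\hat S$ has Hilbert–Schmidt norm $O_p(D\sqrt{\ell/n})$. On $\|w-w^*\|\le3R$, its map $M$ differs from $M_P$ by at most $Ce^{-c/R^2}$. Lemma 2 gives $\|\tilde w-w^*\|=o_p(R)$, and then (4). So a model of order at least $\nu-1/\ell$ is selected.

Now consider the selected model. By (3), in its coordinates,

$$
\|E_PWW^T-I\|_{HS}\le C\ell D/\sqrt n. \tag{9}
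$$

The three stated bounds follow from Lemma 2(a), Lemma 1 and C3, respectively. By (4) and Lemma 2(b),

$$
\sup_{\|w-w^*\|\le R}\|M(w)-M(w^*)-M_P(w)+M_P(w^*)\|\le C/(\ell\sqrt n). \tag{10}
$$

Let $\bar\xi$ be the average of $W\{\tau-I(\varepsilon\le0)\}$ over the third part. The centred vector $(\hat M_3-M_P)(\tilde w)+\bar\xi$ has second moment at most $CDR/n$. Also $\|M_P(w^*)\|\le C/(\ell\sqrt n)$ by (8). Together with (10), this gives

$$
\hat u-\xi_0=u+\bar\xi+O_p\{1/(\ell\sqrt n)\}. \tag{11}
$$

Zhai (2018) proved the following. A normalized sum of $n$ i.i.d. centred vectors in $\mathbb R^k$, bounded in norm by $B$, is within $5B\sqrt k(1+\log n)/\sqrt n$ in quadratic Wasserstein distance of the Gaussian law with the same covariance.

Apply this after multiplying the summands of $\bar\xi$ by $I(\|W\|\le\ell\sqrt D)$. The truncation preserves the zero mean, and its other effects are smaller than every power of $n$. In view of (9), we can couple $\bar\xi$ with a $N\{0,\tau(1-\tau)I/n_3\}$ vector at distance $O_p(\ell^2D/n)$. So (11) holds with this Gaussian vector in place of $\bar\xi$.

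Adding the independent vector $\xi_0$ turns a coupling error $e$ into a total variation distance of at most $E\min(1,\sqrt{n\ell}\,\|e\|)$. This tends to zero. □

In Lemmas 4–6 we condition on the first two parts and take $\hat u=u+\xi$ with $\xi\sim N(0,\sigma^2I)$. Since $h^{\nu'}\le3h^\nu$ and $R^{\nu'}\le3R^\nu$, we may write $\nu$ for $\nu'$ in all bounds.

For $v\in\mathbb C$, let $\kappa_v$ have Fourier transform $\hat\kappa(h\omega)e^{-v\omega^2/2}$. Put $\psi_v=\psi*\kappa_v$, suppressing the second argument of $\psi$. Define

$$
M(w,v)=E_\mu\{W\psi_v(w^TW)\},\quad J(w,v)=E_\mu\{WW^T\psi_v'(w^TW)\},\quad A(w,v)=E_\mu\psi_v'(w^TW).
$$

Thus $M_h=M(\cdot,0)$. Let $J_*=E_\mu\{WW^T\psi'(w^{*T}W)\}$. Its eigenvalues lie in $[1/L,L]$.

**Lemma 4** *Let $|v|\le h^2$.*

*(a) For all $k\ge1$ and $y\in\mathbb C$, we have $|\psi_v^{(k)}(y)|\le Ch^{1-k}e^{|\operatorname{Im}y|/h}$.*

*(b) If $w\in\mathbb C^{D+p}$ and $\|w-w^*\|=O(h)$, then*

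$$
\|M(w,v)-u-J_*(w-w^*)\|=O(h^{1+\nu}),\qquad \|J(w,v)-J_*\|=O(h^\nu).
$$

*(c) If $|v|\le h^2/\ell$ and $\|\operatorname{Im}w\|\le h/\sqrt\ell$, then $\|\partial_vM\|\le C/h$ and $\|\partial_vJ\|\le C/h^2$. Moreover, $\|I-J(w,v)/L\|$ and $|1-A(w,v)/L|$ are at most $1-L^{-2}+o(1)$.*

*Proof* Integration by parts in the Fourier inversion formula gives

$$
|\kappa_v(y)|\le Ch^{-1}(1+|y|/h)^{-4}e^{|\operatorname{Im}y|/h}.
$$

Hence $\psi_v'$ is bounded on the real line and has spectrum in $[-1/h,1/h]$. Bernstein's inequality for functions of exponential type gives (a).

Convolution with $\kappa_v$ reproduces affine functions. For real $x$ and complex $y$, the kernel bound therefore gives

$$
|\psi_v(y)-\psi(x)-\psi'(x)(y-x)|\le C(h+|y-x|)^{1+\nu}e^{|\operatorname{Im}y|/h},
$$

$$
|\psi_v'(y)-\psi'(x)|\le C(h+|y-x|)^{\nu}e^{|\operatorname{Im}y|/h}.
$$

Take $x=w^{*T}W$ and $y=w^TW$. Sub-Gaussianity yields (b).

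The derivative bounds in (c) follow from (a) and $\partial_v\psi_v=\psi_v''/2$. In the same way, $J(w,v)$ and $A(w,v)$ are within $C/\sqrt\ell$ of their values at $(\operatorname{Re}w,0)$. Since $\kappa\ge0$, we have $1/L\le\psi_0'\le L$ on the real line. This proves (c). □

Let $z$ agree with $\xi+i\zeta$ in the first $d$ coordinates and vanish elsewhere. Put

$$
\varsigma=\ell^{3/2}\sigma,\qquad \epsilon_n=\ell^4\sigma^2/h=o(n^{-1/2}).
$$

For a vector $y$, write $y=y_G+y_\eta$ for its split into the first $D$ and last $p$ coordinates.

The next lemma is the main step. The norm of $z$ exceeds $h$ by a power of $n$. Even so, $M_h$ has an accurate expansion in the direction $z$.

**Lemma 5** *Fix $x\in\mathbb C^{D+p}$ with $\|\operatorname{Im}x\|\le h$. Outside an event of probability $2e^{-\ell^3}$, the following holds simultaneously for all $y=\alpha z+e$ such that $|\alpha|\le2L$, $\|e\|\le\ell^2\sigma$, and $v=y_G^Ty_G$ satisfies $|v|\le h^2/2$. With $\Delta=A(x+y,0)-A(x,v)$,*

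$$
|\Delta|\le C\ell^2\sigma/h,\qquad \|J(x,v)z-A(x,v)z\|\le C\varsigma, \tag{12}
$$

$$
\|M_h(x+y)-M(x,v)-J(x,v)y-\Delta\alpha z\|\le C\epsilon_n. \tag{13}
$$

*Proof* At first, treat $x'$ and $v$ as free parameters. They range over the polydisc $\mathcal D$ in which $|v|\le h^2$, $x'_G=x_G$, and each of the last $p$ coordinates of $x'-x$ has modulus at most $h$.

*A Hermite expansion.* For $y\in\mathbb C^D$, define $H_k(y)$ by

$$
\exp(ty^TG-t^2y^Ty/2)=\sum_{k\ge0}t^kH_k(y)/k! .
$$

Taking $t=i\omega$ in the Fourier representation of $\kappa_v$ gives

$$
\psi_{v-y^Ty}(x'^TW+y^TG)=\sum_{k\ge0}\psi_v^{(k)}(x'^TW)H_k(y)/k! . \tag{14}
$$

The same identity holds with $\psi'$ in place of $\psi$. By Lemma 4(a), $\|\psi_v^{(k)}(x'^TW)\|_4\le Ch^{1-k}$ for $k\ge1$. Also $\|H_k(y)\|_2=\sqrt{k!}\,\|y\|^k$. We may therefore multiply (14) by $W$ and integrate term by term.

Differentiating the generating function in $y$ shows that

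$$
GH_k(y)=\frac{\nabla_yH_{k+1}(y)}{k+1}+k\,yH_{k-1}(y).
$$

In the expansion of $M$, the last terms sum to $yA$. With $M$ and $A$ evaluated at $(x'+y,v-y^Ty)$, and $\psi_v^{(k)}$ at $x'^TW$, we obtain

$$
M_G-yA=\sum_{k\ge0}\frac{\nabla_yE_\mu\{\psi_v^{(k)}H_{k+1}(y)\}}{(k+1)!},
$$

$$
M_\eta=\sum_{k\ge0}\frac{E_\mu\{\eta\,\psi_v^{(k)}H_k(y)\}}{k!},\qquad
A=\sum_{k\ge0}\frac{E_\mu\{\psi_v^{(k+1)}H_k(y)\}}{k!}.
$$

For any $\varphi\in L^2(\mu)$, the polynomial $E_\mu\{\varphi H_k(y)\}$ is given by a symmetric $k$-tensor. By Bessel's inequality, the Hilbert–Schmidt norm of this tensor is at most $\sqrt{k!}\,\|\varphi\|_2$. Hence the map $F(y)=(M-yA,\,hA)$ satisfies

$$
F(y)=F(0)+\sum_{k\ge1}B_k[y^{k}],\qquad \|B_k\|_{HS}\le C2^kh^{1-k}/\sqrt{k!}. \tag{15}
$$

Here $B_k$ is a vector-valued symmetric tensor, holomorphic in $(x',v)$, and $B_k[y^j]$ denotes its contraction with $j$ copies of $y$. The first component of $B_1[y]$ is $\{J(x',v)-A(x',v)I\}y$. The bound in (15) does not involve the dimension.

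*Evaluation at $z$.* The nonzero coordinates of $z$ are independent circular complex normal variables. Distinct monomials in them are orthogonal, so

$$
E\|B_k[z^j]\|_{HS}^2\le j!\,(2\sigma^2)^j\|B_k\|_{HS}^2,\qquad 1\le j\le k.
$$

For $q\ge2$, a Gaussian polynomial of degree $j$ has $L^q$ norm at most $q^{j/2}$ times its $L^2$ norm (Janson 1997, Chapter 5). Minkowski's inequality extends this to Hilbert space values.

By Cauchy's formula, the supremum of $\|B_k[z^j]\|_{HS}$ over the concentric polydisc of half the radii is at most $2^{p+1}$ times its average over the boundary torus of $\mathcal D$. Apply Markov's inequality to this supremum, with $q=\ell^3$ and threshold $e^k$ times the bound on its $L^q$ norm. Outside an event of probability $\sum_kke^{-k\ell^3}\le2e^{-\ell^3}$,

$$
\|B_k[z^j]\|_{HS}\le C^kh^{1-k}\varsigma^j\qquad(0\le j\le k,\ k\ge1)
$$

on the half polydisc. The case $j=k=1$ gives the second bound in (12).

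Now let $y=\alpha z+e$ be as in the statement. The binomial theorem gives

$$
\|B_k[y_G^k]\|\le h\,(C\ell^2\sigma/h)^k. \tag{16}
$$

Since $\ell^2\sigma/h\to0$, the terms of (15) with $k\ge2$ sum to $O(\epsilon_n)$.

Choose $x'=x+y_\eta$ and $v=y_G^Ty_G$. The last component of (15) gives $A(x+y,0)-A(x',v)=O(\ell^2\sigma/h)$. The first component gives

$$
M_h(x+y)=M(x',v)+\{J(x',v)-A(x',v)I\}y_G+A(x+y,0)y_G+O(\epsilon_n).
$$

It remains to replace $x'$ by $x$. By Lemma 4(a),

$$
A(x',v)=A(x,v)+O(\ell^2\sigma/h),\qquad M(x',v)=M(x,v)+J(x,v)y_\eta+O(\epsilon_n).
$$

By (16) with $k=1$ and Cauchy's derivative estimate, the term in braces times $y_G$ changes by $O(\epsilon_n)$. Finally, $\Delta(y_G-\alpha z)=O(\epsilon_n)$. This proves (12) and (13). □

Fix $j$ and put $g=J_*^{-1}c_j$. For the iterates of Step 4, define

$$
\mathcal E_k=M_h(w_k)-u-J_*(w_k-w^*).
$$

**Lemma 6** *Let $\mathcal T$ be a fixed set of at most $n$ real vectors. With probability tending to one,*

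$$
\|\Pi^\perp\{M_h(\hat w)-u\}\|\le C(r_n+h^{1+\nu}+\varsigma), \tag{17}
$$

$$
\|\hat g_j-\Pi^\perp g\|\le C(h^\nu+\varsigma/h), \tag{18}
$$

$$
|f^T\mathcal E_k|\le C\|f\|(h^{1+\nu}+\epsilon_n),\qquad f\in\mathcal T,\quad T\le k\le2T. \tag{19}
$$

*Proof* We build a finite family of deterministic paths, and show that each run of (5) stays close to one of them, up to a multiple of $z$.

*Reference paths.* Let $\mathbb V=\{v\in n^{-2}(\mathbb Z+i\mathbb Z):|v|\le h^2/\ell\}$. For $v_0,\dots,v_{2T}\in\mathbb V$ and a target $t$ with $\|\operatorname{Im}t\|\le Ch/\ell$, define

$$
x_0=\Pi\tilde w,\qquad x_{k+1}=x_k-L^{-1}\Pi'\{M(x_k,v_k)-t\}. \tag{20}
$$

Put $\rho_0=1-1/(2L^2)$, so that $\rho_0^T\le n^{-2}$. By Lemma 4(c), each step is a $\rho_0$-contraction on the vectors in the range of $\Pi'$ with $\|\operatorname{Im}x\|\le h/\sqrt\ell$. Comparing the images of $x_k$ and $\operatorname{Re}x_k$ gives

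$$
\|\operatorname{Im}x_{k+1}\|\le\rho_0\|\operatorname{Im}x_k\|+Ch/\ell .
$$

Hence $\|\operatorname{Im}x_k\|\le Ch/\ell$ throughout.

For the first run, take $\Pi'=\Pi$ and $t=u$. Let $\bar w$ be the point in the range of $\Pi$ with $\Pi J_*(\bar w-w^*)=0$. Then $\|\bar w-w^*\|\le Cr_n$. By Lemma 4(b), each step moves $\bar w$ by at most $Ch^{1+\nu}$. Therefore

$$
\|x_k-\bar w\|\le Ch^{1+\nu},\qquad k\ge T. \tag{21}
$$

For the second run, take $\Pi'=I$ and

$$
t=\Pi u+\Pi^\perp M(x_{2T},v_{2T})+hc_j, \tag{22}
$$

where $(x_{2T},v_{2T})$ comes from any path of the first kind. This target has imaginary part $O(h/\ell)$. By Lemma 4(b) and (21), for every $v\in\mathbb V$,

$$
t=u+J_*(\bar w-w^*)+hc_j+O(h^{1+\nu})=M(\bar w+hg,v)+O(h^{1+\nu}).
$$

So every path $x_k'$ of the second kind satisfies

$$
\|x'_{2T}-\bar w-hg\|\le Ch^{1+\nu}. \tag{23}
$$

These paths contain at most $\exp(C\ell^2)$ points, none of which depends on $z$. With probability tending to one, Lemma 5 therefore holds at all of them.

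Since $E|z^Tz|^2=8d\sigma^4$, we may also assume that $|z^Tz|\le\ell\sigma^2\sqrt d$ and $\|z\|\le2\sigma\sqrt d$. Every $y=\alpha z+e$ with $|\alpha|\le 2L$ and $\|e\|\le\ell^2\sigma$ then satisfies

$$
|y_G^Ty_G|\le C\ell^2\sigma^2\sqrt d\le Ch^2/\ell^2. \tag{24}
$$

*Tracking.* Suppose that $\Pi'(\hat t-t)=z+O(\varsigma)$. We claim that, for some choice of the $v_k$,

$$
w_k=x_k+\alpha_kz+e_k,\qquad |\alpha_k|\le2L,\qquad \|e_k\|\le C\varsigma. \tag{25}
$$

This holds at $k=0$. Given it at $k$, put $y=\alpha_kz+e_k$, and let $v_k$ be a grid point nearest to $y_G^Ty_G$. By (24), $v_k\in\mathbb V$. By Lemma 4(c), rounding changes the terms of (13) by $O(\epsilon_n)$.

Insert (12) and (13) in (5), subtract (20), and use $\Pi'z=z$. The decomposition holds at $k+1$ with

$$
\alpha_{k+1}=\{1-A(w_k,0)/L\}\alpha_k+1/L,\qquad e_{k+1}=\Pi'\{I-J(x_k,v_k)/L\}e_k+O(\varsigma).
$$

The constant in the last term does not depend on the bound for $e_k$, as long as $\|e_k\|\le\ell^2\sigma$. By Lemma 4(c) and (12), both multipliers have norm at most $\rho_0$. Since $\varsigma=o(\ell^2\sigma)$, induction proves (25).

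In the first run, $\Pi(\hat t-u)-z$ is a $p$-dimensional normal vector of size $O_p(\sigma)$, so (25) applies. Since $\Pi^\perp z=0$, Lemma 5 then gives

$$
\Pi^\perp M_h(\hat w)=\Pi^\perp M(x_{2T},v_{2T})+O(\varsigma).
$$

With (21) and Lemma 4(b), this proves (17). It also shows that (25) applies to the second run with the target (22). Since $\Pi^\perp\bar w=0$, (23) gives (18).

*Proof of (19).* In the first run, for $k\ge T$, (13), (21) and Lemma 4(b) give

$$
\mathcal E_k=\alpha_k\{J(x_k,v_k)-J_*\}z+\Delta\alpha_kz+O(h^{1+\nu}+\epsilon_n).
$$

A Gaussian tail bound and a union bound show that, with probability tending to one,

$$
|f^Tz|\le\varsigma\|f\|,\qquad |f^T\{J(x_k,v_k)-J_*\}z|\le Ch^\nu\varsigma\|f\|
$$

for all $f\in\mathcal T$, all $k\ge T$ and all reference paths of the first kind. Now use (12) and $\varsigma\le h$. □

**Proof of Theorem 1** By Lemma 3 we may assume $\hat u=u+\xi$. Let $S_k=\Pi\{M_h(w_k)-\hat u-i\zeta\}$ for the iterates of Step 4. Since $w_{k+1}-w_k=-S_k/L$,

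$$
S_{k+1}=BS_k+\Pi(\mathcal E_{k+1}-\mathcal E_k),\qquad B=\Pi(I-J_*/L)\Pi .
$$

Here $\|B\|\le\rho_0$. Also $\|S_T\|\le C$, by (21) and (25). Iterate from $T$ to $2T$, and apply (19) to the vectors $B^k\Pi g$, $0\le k\le T$, and to $g$. This gives

$$
|g^TS_{2T}|+|g^T\mathcal E_{2T}|\le C(h^{1+\nu}+\epsilon_n).
$$

Because $c_j=J_*g$ and $c_j^Tw^*=\theta_j$, definition (6) can be rewritten exactly as

$$
\hat\theta_j-\theta_j=g^T\xi+\operatorname{Re}\Big[g^TS_{2T}-g^T\mathcal E_{2T}+(\hat g_j-\Pi^\perp g)^T\Pi^\perp\{\xi+u-M_h(\hat w)\}\Big].
$$

The vector $\hat g_j$ is a function of $(\Pi\xi,\zeta)$, so it is independent of $\Pi^\perp\xi$. By (17) and (18), the last term is

$$
O_p\big\{(h^\nu+\varsigma/h)(r_n+h^{1+\nu}+\varsigma)\big\}=O_p(h^{1+\nu})+o_p(n^{-1/2}),
$$

where we used $\varsigma r_n/h=\sigma/\sqrt\ell$. Thus

$$
\hat\theta_j-\theta_j=c_j^TJ_*^{-1}\xi+O_p(h^{1+\nu})+o_p(n^{-1/2}),\qquad j\le p. \tag{26}
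$$

This proves the rate.

If $4s\nu>1$, then $h^{1+\nu}=o(n^{-1/2})$, and it remains to identify the covariance. Let $J_P=E_P\{f(0\mid X,Z)WW^T\}$. Expanding both increments in (10) at distance $R$ gives

$$
\|J_*-J_P\|\le CR^\nu+C/(R\sqrt n)\to0.
$$

Let $\tilde Z_D$ be the weighted residual of $Z$ on $U$, and put $\Gamma_D=E\{f(0\mid X,Z)\tilde Z_D\tilde Z_D^T\}$. Block inversion gives

$$
(c_j^TJ_P^{-1}W)_{j\le p}=\Gamma_D^{-1}\tilde Z_D .
$$

By (7), every fixed $\langle x,X\rangle$ is approximated in $L^2$ by linear forms in $U$. Hence $\|\tilde Z_D-\tilde Z\|_2\to0$ in probability. By (9), $n$ times the covariance of the Gaussian term in (26) converges to $\Omega$. □

The remaining proofs share some notation. Let $\epsilon_0=\min(\tau,1-\tau)/5$, so that $1/L\le\epsilon_0$. We perturb the uniform distribution function $\tau+y$ on $[-\tau,1-\tau]$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-3\epsilon_0,3\epsilon_0]$ and supported in $[-4\epsilon_0,4\epsilon_0]$.

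For $\omega\in\{-1,1\}^k$, put

$$
N_\omega=k^{-1/2}\sum_{j=1}^k\omega_j\lambda_{k+j}^{-1/2}\langle X,\phi_{k+j}\rangle .
$$

These variables are jointly normal, with unit variances and correlations $\omega^T\omega'/k$. If $t=c_1k^{-s}$ with $c_1$ small, then $tN_\omega=\langle\beta_\omega,X\rangle$ for a slope $\beta_\omega$ satisfying C2.

Fix $0<c_2\le\epsilon_0/2$ with $4c_2\sup|\chi'|\le1$, and put $I_\omega=I(|tN_\omega|\le c_2)$. The laws constructed below have the intended conditional quantile and satisfy C4 on $\{I_\omega=1\}$. To make them members of $\mathcal P_\nu$, on $\{I_\omega=0\}$ we replace the conditional law by the uniform law shifted to that quantile. This changes the $n$-sample law by at most

$$
2n\exp\{-c_2^2/(2t^2)\} \tag{27}
$$

in total variation. We calculate with the laws before this replacement.

**Proof of Theorem 2** Take $k=d$, $t=c_1d^{-s}$ and $\vartheta=c_1t^{1+\nu}$. Fix a smooth nonzero function $\varphi\ge0$ supported in $[1,2]$. Its Gaussian average $\bar\varphi(x)=E\varphi(N_\omega+x)$ is bounded below on $[-1,1]$. Define the conditional distribution function

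$$
F_\emptyset(y)=\tau+y-\frac{\vartheta Z_1}{\bar\varphi(\vartheta Z_1/t)}\,\varphi(y/t).
$$

Its density is within $Cc_1t^\nu$ of one and has Hölder constant at most $Cc_1$. For small $c_1$ it defines a law in $\mathcal P_\nu$ with $\beta=0$ and $\theta=0$.

Put $q_\omega=tN_\omega+\vartheta Z_1$ and $\Delta_\omega=I_\omega\{F_\emptyset(q_\omega)-\tau\}$. Define

$$
F_\omega(y)=F_\emptyset(y)-\Delta_\omega\chi(y).
$$

This is a distribution function, because $|\Delta_\omega|\le2c_2$. On $\{I_\omega=1\}$ its $\tau$th quantile is $q_\omega$, and its density within $1/L$ of $q_\omega$ equals that of $F_\emptyset$. So these alternatives have $\theta_1=\vartheta$.

The denominator in $F_\emptyset$ was chosen so that

$$
E\Big\{q_\omega-\frac{\vartheta Z_1}{\bar\varphi(\vartheta Z_1/t)}\varphi(q_\omega/t)\,\Big|\,Z\Big\}=0.
$$

Hence $|E(\Delta_\omega\mid Z)|\le Ce^{-c/t^2}$. Also $E(\Delta_\omega^2\mid Z)\le Ct^2$. Given $Z$, the variables $\Delta_\omega$ and $\Delta_{\omega'}$ are the same function of $N_\omega$ and $N_{\omega'}$. Expanding this function in Hermite polynomials gives

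$$
E\Delta_\omega\Delta_{\omega'}\le Ct^2|\omega^T\omega'|/d+Ce^{-c/t^2}.
$$

The likelihood ratio of one observation is $1-\Delta_\omega\chi'(Y)$. Let $\Lambda$ be the likelihood ratio of the uniform mixture over $\omega$. Since $nt^2\le c_1^2\sqrt d$,

$$
E_\emptyset\Lambda^2=E_{\omega,\omega'}\Big(1+E\Delta_\omega\Delta_{\omega'}\int\chi'^2\Big)^n\le\{1+o(1)\}\,E\exp\big(Cc_1^2|\omega^T\omega'|/\sqrt d\big).
$$

The variable $\omega^T\omega'/\sqrt d$ is sub-Gaussian, so the right side is at most $5/4$ for small $c_1$. The total variation distance is then at most $1/4$. By (27), every estimator errs by at least $\vartheta/2\asymp r_n^{1+\nu}$, with probability at least $3/8-o(1)$, under one of these laws.

For the last assertion, compare $\tau+y$ with $\tau+y-c_1n^{-1/2}Z_1\chi(y)$. Their values of $\theta_1$ differ by $c_1n^{-1/2}$, and the likelihood ratio has second moment at most $\exp(Cc_1^2)$. □

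**Proof of Proposition 1** (a) Let $Z$ be a random sign independent of $X$, and take

$$
P(Y\le y\mid X,Z)=\tau+y+c_1Z|y|^{1+\nu}\chi(y)
$$

with $c_1$ small. This law is in $\mathcal P_\nu$, with $\beta=0$ and $\theta=0$.

The first $m$ empirical score vectors span the leading eigenspace of the Gram matrix of the curves. By Gaussian rotation invariance, this is a uniformly distributed subspace of $\mathbb R^n$, independent of the $(Y_i,Z_i)$. We may therefore replace the scores by $m$ independent standard normal regressors $G$. Put $V=(G^T,Z)^T$.

The proof of Lemma 2 applies with $w^*=0$, and gives $\|\check w\|=O_p(\sqrt{m/n})$ for the fitted vector. Almost surely at most $m+1$ residuals vanish. The subgradient condition thus yields

$$
\|\hat M(\check w)\|\le(m+1)\max_i\|V_i\|/n=o_p(n^{-1/2}).
$$

By Lemma 2(b),

$$
M_P(\check w)=-\hat M(0)+o_p(n^{-1/2}). \tag{28}
$$

Now $n\|\hat M(0)\|^2/m\to\tau(1-\tau)$ in probability, and $M_P$ is Lipschitz with $M_P(0)=0$. So $\|\check w\|\ge c\delta_n$ with probability tending to one.

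The last coordinate of (28) reads

$$
\check\theta+c_1E_V\{|\check w^TV|^{1+\nu}\chi(\check w^TV)\}=O_p(n^{-1/2}).
$$

The expectation is at least $c\|\check w\|^{1+\nu}$. When $2s\nu<1$, this dominates $n^{-1/2}$, which proves (a).

(b) Use four equal parts. Compute the principal components on the first. On the second, fit the quantile regression on $U_1,\dots,U_m,Z$ and call the result $\check w$. By Lemma 2(a), its error is $O_p(\delta_n)$, which settles $\nu=0$.

For $\nu>0$, let $\hat J$ be the average of $VV^TI(|Y-\check w^TV|\le\delta_n)/(2\delta_n)$ over the third part. Use coordinates with $EVV^T=I$, and condition on the first two parts. Condition C4 gives

$$
\|E\hat J-J_P\|=O_p(\delta_n^\nu),\qquad M_P(\check w)=J_P(\check w-w^*)+O_p(\delta_n^{1+\nu}+n^{-1/2}).
$$

After truncation at $\|V\|\le\ell\sqrt D$, the matrix Bernstein inequality (Tropp 2012) gives

$$
\delta_n\|\hat J-E\hat J\|=O_p\big\{\ell^C(\sqrt{D\delta_n/n}+D/n)\big\}=o_p(n^{-1/2}).
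$$

Compute $\hat M$ on the fourth part, and estimate $\theta_j$ by $c_j^T\{\check w-\hat J^{-1}\hat M(\check w)\}$. The preceding bounds show that its conditional bias is $O_p(\delta_n^{1+\nu}+n^{-1/2})$. Its conditional variance is $O_p(1/n)$. □

**Proof of Theorem 3** Take $k=m$, $t=c_1m^{-s}$ and $\vartheta_n=c_1(t/\ell)^{1+\nu}$. Put $q_\omega=tN_\omega+\vartheta_nZ_1$. Let $\chi_1$ be smooth, equal to one on $[-\epsilon_0,\epsilon_0]$, and supported in $\mathcal I=[-2\epsilon_0,2\epsilon_0]$. Define

$$
F_{0\omega}(y)=\tau+y-tN_\omega I_\omega\chi(y),
$$

$$
F_{1\omega}(y)=F_{0\omega}(y)-\vartheta_nZ_1\chi_1(y)\cos\{\ell(y-q_\omega)/t\}.
$$

On $\{I_\omega=1\}$, their $\tau$th quantiles are $tN_\omega$ and $q_\omega$. The oscillating term changes the density by at most $Cc_1(t/\ell)^\nu$, and this change has Hölder constant at most $Cc_1$. So C4 holds for small $c_1$. Let $Q_0$ and $Q_1$ be the mixtures over uniform $\omega$.

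*Conditioning.* Let $\mathcal G$ record which responses lie outside $\mathcal I$, together with the complete observations for those indices. The pair $(\omega,\mathcal G)$ has the same law under both hypotheses.

Given this pair, the other observations are i.i.d. Under $Q_0$, their law $\mu_0$ is the product of the design law and the uniform law on $\mathcal I$. Under $Q_1$, they have density $1+g_\omega$ with respect to $\mu_0$, where

$$
g_\omega=\operatorname{Re}\{B(Y,Z)e^{-i\ell N_\omega}\},\qquad |B|\le1,
$$

and $B$ does not depend on $\omega$. Put $H(\omega,\omega')=\int g_\omega g_{\omega'}\,d\mu_0$. Then $|H|\le1$. The normal characteristic function gives

$$
|H(\omega,\omega')|\le e^{-\ell^2/2}\qquad\text{if }|\omega^T\omega'|\le m/2. \tag{29}
$$

Given $\mathcal G$, the likelihood ratio is the posterior mean of $\prod_i(1+g_{\omega,i})$. Expand this product. Terms indexed by different sets of observations are orthogonal. If $\Phi$ has order $k_0$, terms with more than $k_0$ factors are orthogonal to $\Phi$. The Cauchy–Schwarz inequality therefore gives

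$$
|E_{Q_1}\Phi-E_{Q_0}\Phi|^2\le\operatorname{Var}_{Q_0}(\Phi)\;E\sum_{j=1}^{k_0}n^j|H(\omega,\omega')|^j. \tag{30}
$$

Here $\omega$ is the true direction, and $\omega'$ is a conditionally independent draw from its posterior given $\mathcal G$.

*The overlap.* Consider a reference law under which the responses are uniform and independent of the covariates and of $\omega$. Draw $\omega'$ from $\mathcal G$ by the same rule as before. Then $\omega'$ is independent of $\omega$, so Hoeffding's inequality bounds the probability of $|\omega^T\omega'|>m/2$ by $2e^{-m/8}$.

The joint law under $Q_0$ has a likelihood ratio, relative to this reference law, with second moment at most $(1+Ct^2)^n\le\exp(Cc_1^2m)$. For small $c_1$, the Cauchy–Schwarz inequality gives

$$
Q_0(|\omega^T\omega'|>m/2)\le2e^{-m/32}.
$$

By (29), the expectation in (30) is at most

$$
2ne^{-\ell^2/2}+2k_0n^{k_0}e^{-m/32}.
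$$

For $k_0\le m/(40\ell)$ and large $n$, this is below $n^{-2}$.

Finally, make the replacement described before (27). Since $t^{-2}\ge n^{3/4}$, its total effect on the two means and the standard deviation is at most $e^{-\sqrt n}\sup|\Phi|$. □
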